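\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ave}{\operatorname*{Ave}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Higher order dependence and hidden groups:\\ an inverse theorem for distance multivariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
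\maketitle

\begin{abstract}
Distance multivariance measures the dependence of several random vectors, also when it is invisible in smaller subfamilies. The standard examples of such higher order dependence are parity relations among coins. We show that relations in a finite abelian group are the only mechanism which produces the maximal amount of it.

Let $n$ random vectors be $2h$-independent and satisfy a uniform moment condition, and fix $m>2h$ and $\eps>0$. Then $O(n^{m-h})$ subfamilies of size $m$ have multivariance at least $\eps$. If this order is attained, a positive proportion of these subfamilies is explained by one latent variable, which is uniform on an abelian group of order $O(n^h)$. Each variable involved is correlated with its own character of the group, and the characters of each subfamily multiply exactly to one. This holds for arbitrarily small $\eps$, with non-explicit constants. For pairwise independent variables we also prove a converse, which classifies the dependence structures of non-vanishing strength up to $o(n^{m-1})$ subfamilies.
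\end{abstract}

\noindent\textit{Keywords:} distance multivariance, higher order dependence, dependence structure, $m$-independence, inverse theorem, approximate group.

\section{Introduction}

Random variables can be dependent although any few of them are independent. Distance multivariance \cite{BKS} measures such dependence, and B\"ottcher \cite{B} uses it to draw the dependence structure of a family $X_1,\dots,X_n$: a minimal dependent subfamily becomes a node, labelled by the strength of its dependence. The examples in \cite{B} with many nodes are assembled from one device, namely tossing some coins and appending their parity. That paper also points out that higher order dependence is often detected in data, while explanations for it are missing. This suggests a mathematical question. Is parity just a convenient example, or does higher order dependence have to be algebraic?

For a single node it does not: every Latin square yields a dependent, pairwise independent triple. If the labels may tend to zero, every hypergraph occurs (Example \ref{ex:weak}). We show that the picture changes completely once the number of nodes of non-vanishing strength has the largest possible order. Under a uniform moment condition we obtain the following.
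\begin{itemize}
\item \textbf{An inverse theorem} (Theorem \ref{thm:main}). For $m>2h$, a $2h$-independent family has $O(n^{m-h})$ nodes of order $m$ with multivariance at least $\eps$. If it has at least $\eps n^{m-h}$, then a positive proportion of them are exact relations between characters of an abelian group of order $O(n^h)$.
\item \textbf{A latent explanation} (same theorem). The group is present in the joint distribution. It carries a uniformly distributed latent variable whose characters are correlated with functions of the individual observations.
\item \textbf{A classification} (Theorem \ref{thm:class}). Up to $o(n^{m-1})$ nodes, the structures which pairwise independent variables can carry with non-vanishing labels are exactly the bounded unions of pieces of abelian addition tables. Fair coins realize all of them.
\end{itemize}
No symmetry or functional relation is assumed, the marginals need not be discrete, and $\eps$ may be arbitrarily small. The closest earlier result is a theorem of Gowers and Long \cite{GL} on Latin squares, which we use. It provides relations that hold approximately in a possibly non-commutative metric group, and in its setting exact relations are in general unattainable \cite{Gr}.

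The results are stated in Section \ref{sec:nodes} and compared with other work in Section \ref{sec:compare}. Section \ref{sec:ex} contains examples, and the technical proofs are collected in Section \ref{sec:proofs}.

\section{Strong dependency nodes}\label{sec:nodes}

Let $X_i$ take values in $\R^{d_i}$. Let $\psi_i(y)=\int(1-\cos(y\cdot t))\,\rho_i(dt)$, where $\rho_i$ is a symmetric measure which integrates $1\wedge|t|^2$. With an independent copy $(X_i')$ of $(X_i)$ put
\[
\Psi_i(x,x')=-\psi_i(x-x')+\E\psi_i(x-X_i)+\E\psi_i(X_i-x')-\E\psi_i(X_i-X_i').
\]
The \textbf{distance multivariance} $M(S)\ge0$ of the subfamily $S\subset\{1,\dots,n\}$ is given by $M(S)^2=\E\prod_{i\in S}\Psi_i(X_i,X_i')$, see \cite{BKS}. We fix an order $m\geq3$ and assume the \textbf{uniform moment condition}
\begin{equation}\label{eq:mom}
\E\big(\psi_i(X_i-X_i')^m\big)\le1\qquad\text{for all }i.
\end{equation}
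It always holds if $\psi_i\le1$, as for the kernels of HSIC. By rescaling $\psi_i$, our results also apply to normalized multivariance, provided the ratios $\E(\psi_i(X_i-X_i')^m)/(\E\psi_i(X_i-X_i'))^m$ are uniformly bounded.

The family is \textbf{$k$-independent} if any $k$ of its members are independent. An \textbf{$\eps$-node} is a set $S$ with $|S|=m$ and $M(S)\ge\eps$. A family of $m$-sets is \textbf{$m$-partite} if the indices can be split into $m$ classes such that each set meets each class once.

\begin{theorem}[Inverse theorem]\label{thm:main}
Let $h\ge1$, $m>2h$ and $\eps>0$. There are $c,C>0$, depending only on $m$ and $\eps$, with the following property. Let $X_1,\dots,X_n$ be $2h$-independent and satisfy \eqref{eq:mom}, and let $\cE$ be a family of $\eps$-nodes. Then $|\cE|\le Cn^{m-h}$. If $|\cE|\ge\eps n^{m-h}$, there exist
\begin{itemize}
\item an $m$-partite subfamily $\cE'\subset\cE$ with $|\cE'|\ge cn^{m-h}$,
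\item an abelian group $\A$ of order at most $Cn^h$, and a uniformly distributed $T\in\A$ on an extension of the probability space,
\item distinct non-trivial characters $\chi_i$ of $\A$ and functions $f_i:\R^{d_i}\to[-1,1]$, for the indices $i$ occurring in $\cE'$,
\end{itemize}
such that
\begin{enumerate}[(a)]
\item $\prod_{i\in S}\chi_i=1$ for every $S\in\cE'$,
\item $|\operatorname{Cov}(f_i(X_i),\chi_i(T))|\ge c$ for every $i$ occurring in $\cE'$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:proofs}. Its core is a statement about three nearly orthogonal families of random variables. Their strongly correlated triples are first placed in an addition table which is commutative and associative up to boundedly many choices. The random variables then supply approximate characters of this table. The errors of these characters are essentially confined to a space of bounded dimension, where they can be removed by rounding.

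Applying the theorem repeatedly, with $\min(\eps,\eta)$ in place of $\eps$, gives a decomposition.

\begin{corollary}[Decomposition]\label{cor:dec}
Let $m>2h$, let $X_1,\dots,X_n$ be $2h$-independent with \eqref{eq:mom}, and let $\eps,\eta>0$. All but at most $\eta n^{m-h}$ of the $\eps$-nodes can be partitioned into at most $C$ families $\cE'$ as in Theorem \ref{thm:main}, where now $c$ and $C$ depend on $m,\eps,\eta$.
\end{corollary}

Call an $m$-partite family \textbf{additive} if there is an injection $\theta$ from its indices to an abelian group with $\sum_{i\in S}\theta(i)=0$ for each of its sets $S$.

\begin{theorem}[Classification for pairwise independent variables]\label{thm:class}
Let $m\ge3$ and let $\cE_n$ be families of $m$-subsets of $\{1,\dots,n\}$. The following are equivalent:
\begin{enumerate}[i)]
\item For every $\eta>0$ there is $\eps>0$ such that, for every $n$, all but $\eta n^{m-1}$ members of $\cE_n$ are $\eps$-nodes of some pairwise independent family satisfying \eqref{eq:mom}.
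\item For every $\eta>0$ there is $r$ such that, for every $n$, all but $\eta n^{m-1}$ members of $\cE_n$ are covered by $r$ additive families.
\end{enumerate}
In i) one can always take fair signs $X_i\in\{-1,1\}$ and $\psi_i(x)=|x|/2$.
\end{theorem}

\begin{proof}
The argument for Corollary \ref{cor:dec}, with $h=1$, shows that i) implies ii).

For the converse consider one additive family with classes $I_1,\dots,I_m$ and group $\Gamma$. Let $\chi$ be a Haar distributed character of $\Gamma$. Independently, let $(\zeta_1,\dots,\zeta_m)$ be uniform among the tuples of fourth roots of unity with product $1$. Put $Y_i=\zeta_j\chi(\theta(i))$ for $i\in I_j$, and $Y_i=0$ for unused indices. Given the $Y_i$, let the $X_i$ be independent signs with means $\operatorname{Re}Y_i$.

The non-zero $Y_i$ are non-trivial characters, and $Y_i\ne Y_k^{\pm1}$ for $i\ne k$. Hence the $X_i$ are fair and pairwise independent. Expanding the real parts shows that $\E\prod_{i\in S}X_i\ge0$ for every $S$, and that $\E\prod_{i\in S}X_i\ge2^{1-m}$ for the members of the additive family.

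The uniform mixture of $r$ such laws is still pairwise independent. For fair signs $\Psi_i(x,x')=xx'/2$, so $M(S)=2^{-m/2}|\E\prod_{i\in S}X_i|$. Thus $M(S)\ge2^{1-3m/2}/r$ for every covered set.
\end{proof}

\begin{remark}
The test for $m$-independence in \cite{B} presupposes $(m-1)$-independence. In that setting Theorem \ref{thm:main} applies with $h=\lfloor(m-1)/2\rfloor$, and each $\eps$-node is a node of the full dependence structure. We prove no converse for $h\ge2$. The constants are not explicit, since the proof uses a compactness argument.
\end{remark}

\section{Comparison to other structure theorems}\label{sec:compare}

\subsection{Latin squares and approximate groups}
Gowers and Long \cite{GL} showed that a partial Latin square with many octahedra has a dense part which approximately agrees with multiplication in a metric group (Theorem \ref{thm:GL} below). Green \cite{Gr} showed that approximate agreement cannot be replaced by exact agreement. We obtain exactness because probability supplies two further ingredients, commutativity and approximate characters. For $h\ge2$ the nodes in Theorem \ref{thm:main} are much sparser than a Latin square or hypercube, and the group is much larger than the index set.

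Several steps adapt known methods. Section \ref{sec:table} uses Ruzsa's covering argument and Tao's construction of approximate groups \cite{T}, and it proves a metric variant of Neumann's theorem on the commuting probability \cite{N}. The resulting object is a finite analogue of a coarse group \cite{LV}. Improving approximate homomorphisms by averaging is classical, see \cite{K}. For the use of dual functions in Section \ref{sec:final} see \cite{Go}.

\subsection{Other results which produce groups}
In the theorems of Elekes and Szab\'o \cite{ES} and of Bays and Breuillard \cite{BB}, a group appears when an algebraic variety contains the maximal number of points of a grid. Theorem \ref{thm:main} has the same form, with bounded independence in place of algebraic geometry.

Bhangale, Khot and Minzer \cite{BKM} explain three-wise correlations in high powers of one fixed finite distribution by abelian embeddings of its support, see also the survey \cite{Mi}. There the group is determined by the given support. Here no product structure is given, and the group has to be constructed from the pattern of the nodes.

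The upper bound in Theorem \ref{thm:main} is elementary. It rests on the same orthogonality as Rao's bound for orthogonal arrays \cite{R}.

\section{Examples}\label{sec:ex}

\begin{example}[The order $n^{m-h}$ is attained]
Let $q=2^r$ and index $n=q-1$ variables by $x\in\mathbb F_q\setminus\{0\}$. Put $\theta(x)=(x,x^3,\dots,x^{2h-1})$ and $X_x=(-1)^{\operatorname{Tr}(T\cdot\theta(x))}$, with $T$ uniform on $\mathbb F_q^h$. By the BCH bound these coins are $2h$-independent. By the Carlitz--Uchiyama bound, $\sum_x(-1)^{\operatorname{Tr}(t\cdot\theta(x))}=O(\sqrt n)$ for $t\neq0$; see \cite{MS} for both facts.

Hence $\sum_l\theta(x_l)=0$ holds for $n^mq^{-h}+O(n^{m/2})$ ordered $m$-tuples. For $m>2h$, the same formula for $m-2$ shows that only $o(n^{m-h})$ of them have a repeated entry. With $\psi_i(x)=|x|/2$ we obtain $(1+o(1))n^{m-h}/m!$ nodes of multivariance $2^{-m/2}$.
\end{example}

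\begin{example}[Subfamilies are necessary]
Take three copies of $\Z/p\Z$ and all triples with $a+b+c\in\{0,1\}$. This is a union of two additive families, so the proof of Theorem \ref{thm:class} realizes it with labels independent of $p$. It is not additive, since two of its triples differ in exactly one entry. Thus one cannot require $\cE'=\cE$.
\end{example}

\begin{example}[Weak nodes are arbitrary]\label{ex:weak}
Let $\cE$ be any non-empty family of $m$-sets. Choose $S\in\cE$ uniformly and toss $n$ fair signs conditioned on $\prod_{i\in S}X_i=1$. The result is $(m-1)$-independent, and its dependent $m$-sets are exactly the members of $\cE$. Their multivariance is $2^{-m/2}/|\cE|$.
\end{example}

\section{Further results and proofs}\label{sec:proofs}

We write $a\ll b$ or $a=O(b)$ if $|a|\le Cb$, where $C$ depends only on $m$, $\eps$ and the constants in the hypotheses at hand. A subset is \emph{dense} if it contains a proportion $\gg1$ of the elements. If a component of a set of $R$ tuples takes at most $R_0$ values, we can discard at most half of the tuples so that each remaining value occurs at least $R/(2R_0)$ times. We call this \emph{pruning}. The probability space is extended whenever needed.

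Real random variables $(f_i)$ form a \textbf{Bessel family} if $|f_i|\le1$ and $\sum_i|\E f_ig|^2\ll\E|g|^2$ for all $g$. Equivalently, $|f_i|\le 1$ and $\E|\sum_i\alpha_if_i|^2\ll\sum_i|\alpha_i|^2$. A tuple is \textbf{strong} if the expectation of the product of its variables has modulus $\gg1$.

\subsection{Reduction to bounded functions}

\begin{lemma}\label{lem:red}
Let $X_1,\dots,X_n$ be $2h$-independent with \eqref{eq:mom}, and let $\cE$ be a family of $\eps$-nodes. There are centred variables $f_i=f_i(X_i)$ with $|f_i|\le1$, disjoint classes $I_1,\dots,I_m$, and a set $E\subset I_1\times\dots\times I_m$ of $\gg|\cE|$ strong tuples, each forming a member of $\cE$. Moreover, any $m-h$ coordinates determine a tuple of $E$.
\end{lemma}

\begin{proof}
We have $\Psi_i(x,x')=\langle\phi_i(x),\phi_i(x')\rangle$, where $\phi_i(x)(t)=e^{\mathrm it\cdot x}-\E e^{\mathrm it\cdot X_i}$ lies in $L^2(\rho_i)$, viewed as a real Hilbert space. Since $\Psi_i(x,x)\le2\E\psi_i(x-X_i)$, condition \eqref{eq:mom} gives $\E\|\phi_i(X_i)\|^{2m}\le2^m$.

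Let $g_i=\sum_k\xi_{ik}\langle\phi_i(X_i),e_{ik}\rangle$, with orthonormal bases $(e_{ik})_k$ and independent standard normal $\xi_{ik}$. Then $\E_Xg_i=0$, $\E g_i^{2m}\ll1$ and $\E_\xi(\E_X\prod_{i\in S}g_i)^2=M(S)^2$.

Truncate $g_i$ at $\pm L$ and subtract the $X$-mean to obtain $g_i'$. Then $|g_i'|\le2L$ and $\|g_i-g_i'\|_m\ll1/L$. For variables $a_i=a_i(\xi_i,X_i)$, H\"older's inequality in $X$ and independence in $\xi$ give $\|\E_X\prod_{i\in S}a_i\|_{L^2(\xi)}\le\prod_{i\in S}\|a_i\|_m$. So for some $L\ll1$ the variables $f_i=g_i'/(2L)$ satisfy $\E_\xi(\E_X\prod_{i\in S}f_i)^2\gg1$ for all $S\in\cE$.

Fix $\xi$ such that a dense part of $\cE$ is strong. A random partition into $m$ classes keeps a dense part of that.

Products of the $f_i$ over different sets of at most $h$ indices are orthogonal, by $2h$-independence. Hence any $m-h$ coordinates have $O(1)$ strong completions, and a greedy selection yields $E$.
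\end{proof}

In particular $|\cE|\ll|E|\le n^{m-h}$, which is the first claim of Theorem \ref{thm:main}.

\subsection{Three families and their octahedra}

\begin{theorem}\label{thm:three}
Let $(f_i)_{i\in I_j}$, $j=1,2,3$, be Bessel families with $|I_j|\le N$, and let $E\subset I_1\times I_2\times I_3$ consist of $\gg N^2$ strong triples. Then there are an abelian group $\Gamma$ of order $O(N)$, a dense $E'\subset E$ and injections $\theta_j$ of the projections of $E'$ into $\Gamma$, such that $\theta_1(a)+\theta_2(b)+\theta_3(c)=0$ on $E'$.
\end{theorem}

The proof occupies this and the next three subsections. We may assume that $N$ is large and that the $I_j$ are disjoint. Replace the $f_i$ by conditionally independent signs with conditional means $f_i$. This adds an orthogonal system, so the families remain Bessel and the triples remain strong.

Each pair lies in $O(1)$ strong triples. So we may assume that $E$ is a \emph{partial Latin square}: any two coordinates determine the triple. View $E$ as a bipartite graph on $I_1\cup I_2$ in which the edge $ab$ carries the symbol $c$. An \textbf{octahedron} is a pair of closed walks of length four which have the same sequence of symbols and start in the same class. If they start in different classes, the pair is a \textbf{twisted octahedron}.

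\begin{lemma}\label{lem:oct}
Every dense subset of $E$ has $\gg N^5$ octahedra and $\gg N^5$ twisted octahedra.
\end{lemma}

\begin{proof}
Denote the subset again by $E$. Put $F_i=f_i(\omega)f_i(\omega')$ for independent $\omega,\omega'$, so that $\E\prod F_i=(\E\prod f_i)^2$. Let $P_c$ be the adjacency matrix of the edges with symbol $c$. Let $Q$ be the restriction of $N^{-1}\sum_cP_c\otimes P_c$ either to the pairs within one class or to the pairs from different classes. Let $u$ be the corresponding restriction of $F\otimes F$. In both cases
\[
\langle u,Qu\rangle=\frac2N\sum_c\Big(\sum_{(a,b,c)\in E}F_aF_b\Big)^2\ge\frac2{N^2}\Big(\sum_{(a,b,c)\in E}F_aF_bF_c\Big)^2 .
\]
Thus $\E\langle u,Qu\rangle\gg N^2$. As $\|u\|^2\le2N^2$, Jensen's inequality gives $\E\langle u,Q^4u\rangle\gg N^2$.

The matrix $\E uu^\top$ has non-negative entries, and its row sums are $O(N)$ by the Bessel property. Hence $\operatorname{tr}Q^4\gg N$. Finally, $N^4\operatorname{tr}Q^4$ is the number to be estimated.
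\end{proof}

We use the main theorem of \cite{GL}, in its form for partial Latin squares. A set is \emph{separated} if distinct points of it have distance at least $1$.

\begin{theorem}[Gowers and Long]\label{thm:GL}
For $\eps,\delta>0$ there is $c_0>0$ with the following property. Let a partial Latin square on three sets of size $N$ have at least $\eps N^5$ octahedra. Then there are a group with a bi-invariant metric (which may take the value $\infty$) and injections $a\mapsto x_a$, $b\mapsto y_b$, $c\mapsto z_c$ into it, each with separated image, such that $\dist(x_ay_b,z_c)\le\delta$ for at least $c_0N^2$ of the triples.
\end{theorem}

\subsection{A coarse addition table}\label{sec:table}

We identify a finite set $G$ with the standard basis of $\Z^G$, so sums of its elements are formal. For $B\subset\Z^G$, the $r$-fold sumset is denoted by $rB$.

\begin{proposition}\label{prop:table}
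After passing to a dense subset of $E$, there are a set $G$ of size $O(N)$ containing all indices of $E$, and a set $B=-B\ni0$ of signed sums of at most three elements of $G$, such that:
\begin{enumerate}
\item[(T1)] $a+b+c\in B$ for all $(a,b,c)\in E$.
\item[(T2)] For all $a,b\in G$ there are elements $a\circ b\in a+b+B$ and $a\ominus b\in a-b+B$ of $G$.
\item[(T3)] The set $G_r(g):=G\cap(g+rB)$ has $O(1)$ elements for all $g\in\Z^G$ and $r\le30$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:oct} and Theorem \ref{thm:GL}. Keep the triples provided by the theorem, and denote the images of their indices by $\cX,\cY,\cZ$.

Write $x\approx y$ if $\dist(x,y)$ is at most an absolute multiple of $\delta$. All balls below have a radius of this kind. Write $P\sqsubset P'$ if each point of $P$ is $\approx$ a point of $P'$. A set is \emph{thin} if it is covered by $O(1)$ balls, and \emph{small} if it is covered by $O(N)$ balls. By bi-invariance, products of thin sets are thin. The lengths of all words below are bounded by an absolute constant. So we can fix $\delta$ such that all radii which occur are less than $1/10$.

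We use two observations.

(C) \emph{Let $C$ be separated with $|C|\gg N$, and let $PC$ be small. Then $P\sqsubset\Theta CC^{-1}$ for a set $\Theta\subset P$ of size $O(1)$.} Indeed, let $r$ be the radius of the balls covering $PC$. Take $\Theta$ maximal such that the sets $pC$, $p\in\Theta$, have mutual distances greater than $2r$.

(M) \emph{Let $U$ be symmetric and $\cX\sqsubset\Theta U^2$ with $|\Theta|\ll1$. After passing to a dense set of triples and translating, $\cX,\cY\sqsubset U^2$ and $\cZ\sqsubset U^4$.} Indeed, keep the most popular element of $\Theta$ and remove it by a left translation of $\cX$ and $\cZ$. Prune with respect to $y$. Choose $z_0$ in $\gg N$ triples, and keep all triples whose $y$ occurs together with $z_0$. Then multiply $\cY$ and $\cZ$ by $z_0^{-1}$ on the right.

\emph{Step 1: a set with small powers.} Prune with respect to $x$. By \cite[Corollary 6.20]{TV}, a dense bipartite graph has dense vertex subsets $\cX',\cY'$ such that each $x\in\cX'$ is joined to each $y\in\cY'$ by $\gg N^2$ paths of length three. So any $x,x'\in\cX'$ are joined by $\gg N^5$ walks of length six. Along each walk, $xx'^{-1}$ is $\approx$ the alternating product of the six symbols, and given $x$ the symbols determine the walk. There are at most $N^6$ sequences of symbols, so $\cX'\cX'^{-1}$ is small. Replace $\cX$ by $\cX'$.

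Now there are $\gg N^3$ quadruples with $x_1x_2^{-1}\approx x_3x_4^{-1}$, that is, $x_4(x_3^{-1}x_1)\approx x_2$. Fixing $x_3$ gives a separated set $V_0$ of $\gg N$ elements $s$, each satisfying $xs\approx x'$ for $\gg N$ pairs $x,x'\in\cX$. The elements of $V=V_0\cup V_0^{-1}\cup\{1\}$ have the same property. Choosing such pairs for $s_1,\dots,s_k\in V$ gives
\[
x_0s_1\cdots s_k\approx(x_0x_1^{-1})(x_1'x_2^{-1})\cdots(x_{k-1}'x_k^{-1})\,x_k' .
\]
Replace each bracket by a centre of the cover of $\cX\cX^{-1}$. Different choices of pairs give different $(k+1)$-tuples. So each element of $\cX V^k$ is represented by $\gg N^k$ out of $O(N^{k+1})$ tuples, and $\cX V^k$ is small. By (C) and (M) we may assume $\cX,\cY,\cZ\sqsubset V^4$.

\emph{Step 2: thin conjugacy classes.} The symbols of a twisted octahedron satisfy $z_1z_2^{-1}z_3\approx z_4\approx z_3z_2^{-1}z_1$. By Lemma \ref{lem:oct} there are $\gg N^3$ such triples $(z_1,z_2,z_3)$. For a suitable $z_2$, the separated set $z_2^{-1}\cZ\sqsubset V^8$ therefore contains $\gg N^2$ pairs with $uv\approx vu$. Let $U_0$ consist of $\gg N$ of its elements $u$, each of which commutes in this sense with a subset $C_u$ of size $\gg N$. Put $U=U_0\cup U_0^{-1}\cup\{1\}$. Its powers are small.

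By (C) with $C=C_u$, the set $\{gug^{-1}:g\in U^k\}$ is thin for $u\in U_0$. Taking inverses and products, it is thin for every $u\in U^k$.

\emph{Step 3: the set of commutators $[u,v]=uvu^{-1}v^{-1}$ with $u,v\in U^k$ is thin.} Let $\mathcal N\subset U^{k+1}$ be a set of size $O(N)$ with $U^{k+1}\sqsubset\mathcal N$. By Step 2, for $u\in U^k$ and $v\in\mathcal N$ the commutator lies in a thin set $L_u$ depending only on $u$, and in a thin set $R_v$ depending only on $v$. Cover each of these sets by $C_1\ll1$ balls of radius $r$.

Call a point \emph{popular} if it is within $2r$ of a centre of $R_v$ for at least $\eta N$ elements $v\in\mathcal N$, where $\eta=|U_0|/(3C_1N)$. The popular points form a thin set, because two points at distance greater than $4r$ cannot share a centre. For each $u$, the unpopular centres of $L_u$ account for at most $C_1\eta N$ elements $v\in\mathcal N$. For all other $v\in\mathcal N$, the commutator $[u,v]$ is $\approx$ a popular point.

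Let $u,v\in U^k$. The sets $U_0$ and $vU_0$ are separated, so there is $s\in U_0$ such that both $[u,s]$ and $[u,vs]$ are $\approx$ popular points. These commutators therefore lie in a fixed thin subset of $U^{4k+4}$. The claim follows from $[u,vs]=[u,v]\,v[u,s]v^{-1}$ and Step 2.

\emph{Step 4: the table.} By (C) with $C=U_0$, and (M), we may assume $\cX,\cY,\cZ\sqsubset U^4$. Let $r$ be the radius of $O(N)$ balls covering $U^5$. Let $\mathcal N_0$ be a maximal subset of $U^4$ with mutual distances greater than $2r$. Then $|\mathcal N_0|\ll N$. If $l$ points $p_j\in\mathcal N_0$ lie in one ball, the $l|U_0|$ points $p_js$, $s\in U_0$, have mutual distances greater than $2r$. Hence $l\ll1$.

Let $G$ be the disjoint union of $\mathcal N_0$ and the indices of $E$. Let $\pi$ map $G$ to the group, by the inclusion on $\mathcal N_0$ and by $a\mapsto x_a$, $b\mapsto y_b$, $c\mapsto z_c^{-1}$. Then $\pi(G)\sqsubset U^4$, and each ball has $O(1)$ preimages.

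By (C), $U^8\sqsubset\Theta\mathcal N_0$ with $|\Theta|\ll1$. So we can define $a\circ b$ and $a\ominus b$ as elements $c\in\mathcal N_0$ for which $\pi(a)\pi(b)^{\pm1}\pi(c)^{-1}$ is $\approx$ an element of $\Theta$. Let $B$ consist of $0$, the vectors $a+b-(a\circ b)$, $a-b-(a\ominus b)$, those in (T1), and their negatives. Each element of $B$ is represented by a word whose value under $\pi$ lies in a fixed thin set.

If $a-a'\in60B$, then $\pi(a)\pi(a')^{-1}$ is a product of at most $60$ such words and of boundedly many commutators of words of bounded length. By Step 3 it lies in a fixed thin set. So each $a'$ admits $O(1)$ elements $a$, which gives (T3).
\end{proof}

By (T3), the maps $y\mapsto y\circ b$, $y\mapsto b\circ y$ and $y\mapsto y\ominus b$ are $O(1)$-to-one. Note also that $|G|\gg N$.

\subsection{Approximate characters}

An \textbf{$\eta$-character} is a homomorphism $Y:\Z^G\to\R/\Z$ with $\|Y(d)\|\le\eta$ for all $d\in B$. Here $\|\cdot\|$ is the distance to $0$. The next result says that these characters nearly separate the points of $G$.

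\begin{proposition}\label{prop:sep}
Let $\eta>0$. Let $K\subset G$ satisfy $\|Y(\kappa)-Y(\kappa')\|\le1/10$ for all $\kappa,\kappa'\in K$ and all $\eta$-characters $Y$. Then $|K|$ is bounded in terms of $\eta$ and the implied constants.
\end{proposition}

\begin{proof}
Otherwise there is a sequence of instances, with the same constants, along which $|K|\to\infty$. We suppress its index. Put $f_i=0$ for those $i\in G$ which are not indices of $E$. Norms of functions on $G$ refer to the uniform distribution. Put $U_bH(y)=H(y\circ b)$ and $A_K=\Ave_{\kappa\in K}U_\kappa$. These operators have norm $O(1)$.

\emph{Step 1: smoothing.} Join distinct $y,y'\in G$ by an edge if $\pm(y'-y)\in u+B$ for some $u\in G_{19}(0)$. Adjacent points differ by an element of $20B$, so the degrees are $O(1)$. Distinct points which differ by an element of $18B$ are adjacent, as $u=y'\ominus y$ shows. Let $\cD(H)=|G|^{-1}\sum_{y\sim y'}|H(y)-H(y')|^2$. Then
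\begin{equation}\label{eq:close}
\|H\circ\sigma-H\circ\sigma'\|^2\ll\cD(H)\quad\text{if $\sigma$ is $O(1)$-to-one and }\sigma(y)-\sigma'(y)\in18B\text{ for all }y.
\end{equation}
If $y'-y\in u+B$, then $y\circ b$, $(y\circ b)\circ u$, $y'\circ b$ is a path, possibly with repeated points. Hence $\cD(U_bH)\ll\cD(H)$.

Let $P=I-\Delta/(2d_{\max})$, where $\Delta$ is the graph Laplacian and $d_{\max}\geq1$ bounds the degrees. This matrix is symmetric, stochastic and positive semidefinite. So $\cD(P^{2k}H)\ll\|H\|^2/k$. From now on, implied constants do not depend on $k$.

\emph{Step 2: a coupling.} Let $W$ be the set of elements of $G$ reachable from $G_1(0)$ in $k$ steps from $22B$. Its size is bounded in terms of $k$, and $y\ominus z\in W$ whenever $P^k(z,y)>0$.

Choose $r\in G$ uniformly. Let $\mathcal A_r$ be generated by the $f_v$ with $v\in\bigcup_{w\in W}G_1(r+w)$. It has at most $C_k$ atoms, for a constant $C_k$ depending on $k$. Given $r$, choose $\omega$ with law $\Prob$, and choose $\omega'$ independently from $\Prob$ conditioned on the atom of $\omega$. Put $F_i=f_i(\omega)f_i(\omega')$. Then $F_v=1$ for the indices $v$ of $E$ among those generating $\mathcal A_r$. For any indices,
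\begin{equation}\label{eq:pos}
\E\Big(\prod F_i\,\Big|\,r\Big)=\E\Big[\E\Big(\prod f_i\,\Big|\,\mathcal A_r\Big)^2\Big]\ge\Big(\E\prod f_i\Big)^2\ge0 .
\end{equation}
The Bessel property, applied on each atom, gives $\sum_j\E(F_iF_j\mid r)\ll C_k$. Therefore
\begin{equation}\label{eq:Fbessel}
\E\Big(\sum_i\alpha_iF_i\Big)^2\ll C_k\sum_i\alpha_i^2 .
\end{equation}

For $a\in G$ define
\[
H_a(y)=\sum_{y'}P^{2k}(y,y')\sum_{i\in G_1(a+y')}F_i,\qquad
J_{a,j}=\Ave_{s,t\in G}\ F_jF_sF_t\Ave_{y\in G_9(s+t-j-a)}H_a(y).
\]
Then $|H_a|\ll1$ and $\cD(H_a)\ll1/k$. Each value $A_KH_a(y)$ is a combination of the $F_i$ with non-negative coefficients of size $O(1/|K|)$ and sum $O(1)$. By \eqref{eq:Fbessel},
\begin{equation}\label{eq:AK}
\E\|A_KH_a\|^2\ll C_k/|K|.
\end{equation}

\emph{Step 3: $\E\Ave_{a,j}J_{a,j}\gg1$.} For $p\in I_3$ let $\varphi_p=N^{-1}\sum_{(s,t,p)\in E}F_sF_t$. Let $\E_0$ refer to independent $\omega,\omega'$. The triples are strong, so $\sum_p\E_0\varphi_pF_p\gg N$, and hence $\sum_p\E_0\varphi_p^2\gg N$. Fix $z\in G$ and put
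\[
\Xi=\frac1N\sum_yP^k(z,y)\sum_{v\in G_1(r+(y\ominus z))}\ \sum_{(u,v,p)\in E}F_u\varphi_p .
\]
Here we may insert the factor $F_v=1$. For given $y$, every $v$ occurs for at least one $r$, namely $r=v\ominus(y\ominus z)$. So \eqref{eq:pos} gives $\E\Xi\ge|G|^{-1}\sum_p\E_0\varphi_p^2\gg1$.

Apply the Cauchy--Schwarz inequality in $u$. This bounds $\Xi^2$ by $N^{-1}$ times a sum of terms $P^k(z,y)P^k(z,y')\varphi_p\varphi_{p'}$. In each term $p-p'\in y'-y+6B$. For given $r,y,y'$, each pair $(p,p')$ occurs $O(1)$ times. Now expand $\varphi_p\varphi_{p'}$, use \eqref{eq:pos} to enlarge the range of summation, and average over $z$. We obtain
\[
1\ll N^{-4}\sum_{y,y'}P^{2k}(y,y')\sum_{i+j-s-t\,\in\,y'-y+8B}\E F_iF_jF_sF_t .
\]
For each term, $a=i\ominus y'$ satisfies $i\in G_1(a+y')$ and $y\in G_9(s+t-j-a)$. So each term occurs in the expansion of $\E\Ave_{a,j}J_{a,j}$ with at least a constant fraction of this weight. All other terms of that expansion are non-negative by \eqref{eq:pos}. This proves the claim.

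\emph{Step 4: passing to the limit.} Let $k\to\infty$ so slowly that $C_k/|K|\to0$. By \eqref{eq:AK} and Step 3 we can choose $r,\omega,\omega',a,j$ such that $H=H_a$ satisfies
\[
|H|\ll1,\qquad\cD(H)\to0,\qquad\|A_KH\|\to0,\qquad J_{a,j}\gg1 .
\]
Put $\tilde s=(s\ominus j)\ominus a$ and $v=\Ave_sF_sU_{\tilde s}H$. Each point of $G_9(s+t-j-a)$ differs from $t\circ\tilde s$ by an element of $12B$. Thus $J_{a,j}=F_j\langle F,v\rangle+o(1)$, and $\|v\|\gg1$. Moreover $v=R\lambda$ with $|\lambda|\ll1$, where $R\lambda=\Ave_b\lambda(b)U_bH$.

Let $\cH$ be the Hilbert space ultraproduct of the complex spaces $L^2(G)$ along a non-principal ultrafilter. Let $\cH_0$ be the closed subspace on which $\cD$ has limit $0$. It contains $v\ne0$, and it is invariant under $U_b$ for every sequence $b$ of elements of $G$.

By \eqref{eq:close}, on $\cH_0$ we have $U_bU_c=U_{b\circ c}=U_cU_b$. If $o=b\ominus b$, then $U_o$ is the identity and $U_{o\ominus b}$ is the inverse of $U_b$. So the $U_b$ form a bounded abelian group. Again by \eqref{eq:close}, $\prod_lU_{a_l}^{\epsilon_l}$ is the identity whenever $\sum_{l\le3}\epsilon_la_l\in B$ with $\epsilon_l\in\{0,\pm1\}$.

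The operators $R$ have bounded kernels, hence bounded Hilbert--Schmidt norms. So their ultraproduct is compact. By \eqref{eq:close}, $U_cv=R\lambda'$ in $\cH$, where $\lambda'(b')=\sum_{b\circ c=b'}\lambda(b)$ is $O(1)$. Thus the orbit of $v$ is relatively compact.

A bounded abelian group of operators is unitary for an equivalent inner product, obtained from an invariant mean. By the Jacobs--de Leeuw--Glicksberg theorem \cite[Chapter 16]{EFHN}, a vector with relatively compact orbit lies in the closed span of the joint eigenvectors. This applies to $v$.

Let $e\in\cH_0$ be a unit eigenvector, with $U_be=\chi(b)e$. In each instance define $Y(b)=(2\pi)^{-1}\arg\langle U_be,e\rangle$ from a representative of $e$, and extend $Y$ to $\Z^G$. Then $\exp(2\pi\mathrm iY(b))$ has limit $\chi(b)$ for every sequence $b$. It follows that $\max_{d\in B}\|Y(d)\|$ has limit $0$. So each fixed multiple of $Y$ is an $\eta$-character for almost all instances.

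For sequences $\kappa,\kappa'$ in $K$, all powers of $\chi(\kappa)/\chi(\kappa')$ thus have argument at most $2\pi/10$ in modulus. This forces $\chi(\kappa)=\chi(\kappa')$. Consequently $U_\kappa v=U_{\kappa'}v$ for all such sequences, and $A_Kv=U_\kappa v\ne0$ in $\cH$. But \eqref{eq:close} gives $A_Kv=\Ave_b\lambda(b)U_bA_KH=0$, a contradiction.
\end{proof}

\subsection{From approximate to exact relations}

\begin{proposition}\label{prop:dim}
There are $D\ll1$, $\eta_0\gg1$ and a map $\gamma:B\to\R^D$ with $|\gamma|\ll1$ such that the following holds. For every $\eta$-character $Y$ with $\eta\le\eta_0$ there are $u\in\R^G$ and $t\in\R^D$ with $\|u\|_\infty+\|t\|_1\ll\eta$ and
\[
Y(d)=\langle u,d\rangle+\langle t,\gamma(d)\rangle\pmod1\qquad\text{for all }d\in B.
\]
The implied constants do not depend on $\eta$.
\end{proposition}

\begin{proof}
Let $q=32$, let $k\ll1$ be chosen below, and put $L=q+6q(k+1)+4$. Let $\mathcal C$ be the space of functions $\beta:B\to\R$ such that $\sum_l\beta(d_l)=0$ whenever at most $2L$ elements $d_l\in B$ have sum $0$. We equip it with the supremum norm. Each $\beta\in\mathcal C$ extends additively to $LB$. The space contains all functions $\langle u,\cdot\rangle$. If $2L\eta<1$, it also contains the lift of $Y|_B$ to $[-\eta,\eta]$.

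A \emph{random move} from $y\in G$ chooses an increment $r\in G$ uniformly, and then a uniform point of $G_1(y+r)$. Each $y'$ is reached with probability $\gg1/|G|$, through $r=y'\ominus y$. So after $k$ moves the law is within $(1-c_1)^k$ of the stationary law in total variation, where $c_1\gg1$.

A \emph{round with letter $a$} is the move from $y$ to $y\circ a$, with increment $a$, followed by $k$ random moves. In an \emph{empty round} the first move is omitted. The \emph{defect} of a move from $y$ to $y'$ with increment $r$ is $y'-y-r\in B$. Fix $\beta\in\mathcal C$ with $\|\beta\|\le1$. Let $\sigma(a)$ and $\sigma(\emptyset)$ be the expected sums of $\beta$ over the defects of a round started in the stationary law. Put $u(a)=\sigma(\emptyset)-\sigma(a)$, so that $\|u\|_\infty\ll1$.

Let $d=\sum_{l\le3}\epsilon_la_l\in B$ with $\epsilon_l\in\{0,\pm1\}$. Start two chains at the same stationary random point, and give them the same random increments. In round $l$, the first chain uses the letter $a_l$ if $\epsilon_l=1$, and the second uses it if $\epsilon_l=-1$. All other rounds are empty. Repeat this block of three rounds $q$ times. The final positions satisfy
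\[
y-y'=qd+\sum(\text{defects of the first chain})-\sum(\text{defects of the second chain}).
\]
Choose $w\in G_4(y-y')$. Then $w\in LB$, and taking expectations gives
\begin{equation}\label{eq:contract}
\Big|\beta(d)-\langle u,d\rangle-\tfrac1q\E\beta(w)\Big|\le\tfrac4q+12(k+1)(1-c_1)^k\le\tfrac14 ,
\end{equation}
where the last inequality fixes $k$.

We claim that $w$ lies in a set $W$ of size $O(1)$ which does not depend on $d$. At each time, subtract from $y-y'$ the signed letters used so far in the current unfinished block. The result $g$ is a signed sum of at most five elements of $G$, so $G_4(g)\ne\emptyset$ by (T2). It starts at $0$ and changes by an element of $3B$ per step. So $w$ is reached from $G_4(0)$ in $3q(k+1)$ steps from $11B$, and (T3) proves the claim.

The law of $w$ does not depend on $\beta$. Hence the function $d\mapsto\E\beta(w)/q$ is determined by the $O(1)$ numbers $\beta(w)\in[-L,L]$, $w\in W\cap LB$, and it depends on them in a $1$-Lipschitz way. These functions can therefore be covered by $D\ll1$ sets of diameter $1/6$.

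By \eqref{eq:contract} we can choose $\gamma_1,\dots,\gamma_D\in\mathcal C$ among the functions $\beta-\langle u,\cdot\rangle$ such that each of the latter is within $2/3$ of some $\gamma_j$. Thus every $\beta$ in the unit ball of $\mathcal C$ has the form $\langle u,\cdot\rangle+\gamma_j+\frac23\beta'$, with $\beta'$ in the unit ball. Iteration gives $\beta=\langle u',\cdot\rangle+\sum_jt_j\gamma_j$ with $\|u'\|_\infty\ll1$ and $\|t\|_1\le3$. Scaling by $\eta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Fix $\eta\gg1$ so small that $\eta\le\eta_0$ and $2\|u\|_\infty+\|t\|_1\le1/10$ in Proposition \ref{prop:dim}. Choose $u_Y,t_Y$ for each $\eta$-character $Y$. Let $\Gamma_1$ be the product of one copy of $\R/\Z$ for each $Y$. Define homomorphisms $\vartheta:\Z^G\to\Gamma_1$ and $\iota:\R^D\to\Gamma_1$ by
\[
\vartheta(g)=\big(Y(g)-\langle u_Y,g\rangle\big)_Y,\qquad\iota(x)=\big(\langle t_Y,x\rangle\big)_Y .
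\]
Then $\vartheta(d)=\iota(\gamma(d))$ for $d\in B$. The group $\iota(\R^D)$ is divisible, so $\Gamma_1=\iota(\R^D)\oplus\Gamma_2$ for some subgroup $\Gamma_2$.

Let $\Lambda$ be the closed subgroup $\ker\iota$, and let $\mathcal V=\{x:|x|\le|x-\lambda|\text{ for all }\lambda\in\Lambda\}$. This set is convex and symmetric, and it contains the shortest vectors of every coset of $\Lambda$. For $a\in G$ write $\vartheta(a)=\iota(x_a)+z_a$ with $x_a\in\mathcal V$ and $z_a\in\Gamma_2$.

For $d=\sum\epsilon_la_l\in B$ we get $\sum\epsilon_lz_{a_l}=0$ and $\sum\epsilon_lx_{a_l}=\lambda+\gamma'$. Here $\gamma'\in\mathcal V$, $|\gamma'|\le|\gamma(d)|$ and $\lambda\in\Lambda\cap4\mathcal V$. Distinct elements of $\Lambda\cap4\mathcal V$ are incongruent modulo $5\Lambda$, because $\frac58\mu\notin\mathcal V$ for $0\ne\mu\in\Lambda$. So there are at most $5^D$ of them.

Define $\theta(a)=(\lfloor x_a\rfloor,z_a)\in\Z^D\times\Gamma_2$, rounding each coordinate, and extend $\theta$ additively. By the above, $\theta(B)$ has $O(1)$ elements. If $\theta(a)=\theta(a')$, then $\|Y(a)-Y(a')\|\le2\|u_Y\|_\infty+\|t_Y\|_1\le1/10$ for all $Y$. By Proposition \ref{prop:sep}, $\theta$ is $O(1)$-to-one on $G$.

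By (T2), $\theta(G)+\theta(G)\subset\theta(G)+\theta(B)$, so $\theta(G)$ has doubling constant $O(1)$. By \cite[Proposition 1.2]{GR}, a set $A$ in an abelian group with $|A+A|\le\kappa|A|$ is Freiman $3$-isomorphic to a subset of an abelian group of order at most $(30\kappa)^{10\kappa^2}|A|$. We apply this to $\theta(G)$.

By (T1), $\theta(a)+\theta(b)+\theta(c)$ is constant on a dense subset of $E$. It remains constant in the finite model, and we subtract this constant from the third map. Finally keep one random index from each fibre in each class. This makes the three maps injective and retains a dense set of triples.
\end{proof}

\subsection{Random characters}

A random character $\chi$ of a finite abelian group $\Gamma$ is \textbf{spread} if $\Prob(\chi=\xi)\ll1/|\Gamma|$ for all $\xi$. In this case Parseval's identity gives
\begin{equation}\label{eq:spread}
\sum_{\gamma\in\Gamma}|\E g\,\overline{\chi(\gamma)}|^2\ll\E|g|^2 .
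\end{equation}

\begin{lemma}\label{lem:fourier}
Let $(f_u)$ and $(f_v)$ be Bessel families with at most $N$ members. Let $(f_\ell)$ be a family of at most $N'$ real variables with $|f_\ell|\le1$. Assume that, for some fixed $p\ge2$,
\begin{equation}\label{eq:pmom}
\E\Big|\frac1{N'}\sum_\ell\alpha_\ell f_\ell\Big|^p\ll\frac1N\qquad\text{whenever }|\alpha_\ell|\le1 .
\end{equation}
Let $\theta_1,\theta_2,\theta_3$ map the three index sets to an abelian group $\Gamma$ of order $O(N)$, with $\theta_1,\theta_2$ injective. Suppose that $\gg NN'$ strong triples satisfy $\theta_1(u)+\theta_2(v)+\theta_3(\ell)=0$. Then for each $j\in\{1,2,3\}$ there are a spread character $\chi$ and a random variable $g$ with $|g|\le1$ such that
\[
|\E gf_w\overline{\chi(\theta_j(w))}|\gg1
\]
for $\gg N$ members $w$ of the $j$-th family if $j\le2$, and for $\gg N'$ members if $j=3$. These members can be chosen among those occurring in the triples.
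\end{lemma}

\begin{proof}
Delete the members which do not occur. The hypotheses imply $|\Gamma|\gg N$. With independent $\omega,\omega'$ put
\[
\Phi_1(\xi)=\frac1N\sum_uf_u(\omega)f_u(\omega')\overline{\xi(\theta_1(u))},
\]
and define $\Phi_2,\Phi_3$ likewise, the latter with $N'$. Then
\[
\E\sum_\xi\Phi_1\Phi_2\Phi_3=\frac{|\Gamma|}{N^2N'}\sum_{\theta_1(u)+\theta_2(v)+\theta_3(\ell)=0}(\E f_uf_vf_\ell)^2\gg1 .
\]
By Parseval's identity $\sum_\xi|\Phi_1\Phi_2|\ll1$ pointwise. Hence $\max|\Phi_3|\gg1$ with probability $\gg1$. On the event $\max|\Phi_1|\le s$ we have, for every $\tau>0$,
\[
\sum_\xi|\Phi_1\Phi_2\Phi_3|\ll\tau+s\tau^{-p}\sum_\xi|\Phi_3|^p ,
\]
and $\E\sum_\xi|\Phi_3|^p\ll1$ by \eqref{eq:pmom}. Choosing first $\tau$ and then $s$ small shows that $\max|\Phi_1|\gg1$ with probability $\gg1$. The same holds for $\Phi_2$.

Fix $\omega'$ such that $\max|\Phi_j|\gg1$ on an event of probability $\gg1$. On this event let $\chi$ be a maximizer and $g=|\Phi_j(\chi)|/\Phi_j(\chi)$. Elsewhere let $\chi$ be uniform and $g=0$. By Markov's inequality and the Bessel property or \eqref{eq:pmom}, $\chi$ is spread. Finally $\E g\Phi_j(\chi)\gg1$, which implies the claim.
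\end{proof}

For a tuple $u$ of indices we write $f_u=\prod_lf_{u_l}$.

\begin{lemma}\label{lem:add}
Let $U\subset I_1\times\dots\times I_k$ with $|I_l|\le n$ and $|U|\gg n^k$, where $k\le m$, and let $\theta:U\to\Gamma$. Suppose that $|f_i|,|g|\le1$, that $\chi$ is spread, and that $|\E gf_u\overline{\chi(\theta(u))}|\gg1$ for all $u\in U$. Then there are maps $\theta_l:I_l\to\Gamma$ with $\theta(u)=\sum_l\theta_l(u_l)$ on a dense subset of $U$.
\end{lemma}

\begin{proof}
We use induction, the case $k=1$ being trivial. Write $u=(i,w)$. Multiply each expectation by a unimodular constant to make it positive, and sum over $U$. Apply the Cauchy--Schwarz inequality in $i$ and then in $w$, which removes $g$, $f_i$ and $f_w$. This gives
\[
\sum\big|\E\chi\big(\theta(i,w)-\theta(i',w)-\theta(i,w')+\theta(i',w')\big)\big|\gg n^{2k},
\]
where the sum runs over the rectangles with all four corners in $U$.

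By \eqref{eq:spread}, only $O(1)$ elements $\gamma$ have $|\E\chi(\gamma)|\gg1$. So the alternating sum is constant on $\gg n^{2k}$ rectangles. Fix $i'$ and $w'$ suitably. Then $\theta(i,w)=\theta_1(i)+\theta(i',w)$ on a dense set, on which also $(i',w)\in U$. Prune this set with respect to $w$, and apply the induction hypothesis to $\theta(i',\cdot)$, with $gf_{i'}$ in place of $g$.
\end{proof}

\subsection{Proof of the inverse theorem (Theorem \ref{thm:main})}\label{sec:final}

Take $f_i$ and $E$ from Lemma \ref{lem:red}, and put $N=n^h$ and $N'=n^{m-2h}$. Write the tuples as $e=(u,v,\ell)$, where the blocks $u$ and $v$ have $h$ coordinates each and $\ell$ has the remaining $m-2h$. Then $|E|\gg NN'$. Each of $(u,\ell)$ and $(v,\ell)$ determines $e$, and $(f_u)$ and $(f_v)$ are Bessel families.

By $2h$-independence, $\E|n^{-1}\sum_{i\in I_m}\alpha_if_i|^{2h}\ll n^{-h}$ for $|\alpha_i|\le1$. Averaging over the other coordinates of $\ell$ shows that $(f_\ell)$ satisfies \eqref{eq:pmom} with $p=2h$.

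Steps 1--3 construct a group $\Gamma$ in which a dense part of $E$ consists of zero-sum tuples. For bounded $n$, one tuple and the trivial group will do. So we assume in these steps that $n$ is large.

\emph{Step 1: a dense system of triples.} Let $\sigma_e$ be the sign of $\E f_uf_vf_\ell$ and define
\[
D_u=\frac1{N'}\sum_{e=(u,v,\ell)\in E}\sigma_ef_vf_\ell .
\]
Then $|D_u|\le1$ and $\sum_u|\E gD_u|^2\le N'^{-1}\sum_\ell\sum_v|\E gf_\ell f_v|^2\le\E|g|^2$. So $(D_u)$ is a Bessel family. From $\sum_u\E D_uf_u\gg N$ we get
\[
\sum_e\sigma_e\E D_uf_vf_\ell=N'\sum_u\E D_u^2\gg NN',\qquad\text{and hence}\qquad\sum_e(\E D_uf_vf_\ell)^4\gg NN'.
\]

On the product of four copies of the probability space put
\[
Q=\frac1N\sum_uD_u^{\otimes4},\qquad Q'=\frac1N\sum_vf_v^{\otimes4},\qquad Q_j=\frac1n\sum_{i\in I_j}f_i^{\otimes4}.
\]
These variables are bounded by $1$. The last estimate gives $\E QQ'\prod_{j>2h}Q_j\gg1/N$, and the Bessel property gives $\E Q^2+\E Q'^2\ll1/N$. By the Cauchy--Schwarz inequality $\E Q^2Q_m^2\gg1/N$. Jensen's inequality with weight $Q^2$ then yields $\E Q^2Q_m^{2h}\gg1/N$. Expanding, we find $w'\in I_m^h$ with
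\[
\sum_{u,u'}\ \sum_{w\in I_m^h}(\E D_uD_{u'}f_wf_{w'})^4\gg N^2 .
\]
The corresponding sum of squares is $O(N^2)$, and the $w$ with a repeated entry contribute $O(N^2/n)$. So there are $\gg N^2$ strong triples between $(D_u)$, $(D_{u'})$ and $(f_wf_{w'})$, where $w$ has distinct entries. All three are Bessel families.

Theorem \ref{thm:three} and Lemma \ref{lem:fourier} (with $N'=N$ and $p=2$) now provide a group $\Gamma$ of order $O(N)$, a spread character $\chi$, a variable $|g|\le1$ and an injection $\theta$ of $\gg N$ blocks $u$ into $\Gamma$, such that $|\E gD_u\overline{\chi(\theta(u))}|\gg1$ for these $u$.

\emph{Step 2: the three blocks.} Restrict $E$ to these $u$. Inserting the definition of $D_u$ gives $\sum_e|\E g\overline{\chi(\theta(u))}f_vf_\ell|\gg NN'$. The Cauchy--Schwarz inequality in $v$ yields
\[
\sum_{(u,v,\ell),\,(u',v,\ell')\in E}\big|\E\,\overline{\chi(\theta(u)-\theta(u'))}f_\ell f_{\ell'}\big|\gg NN'^2 .
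\]
Fix $\ell'$ suitably, and put $\theta'(v)=-\theta(u')$ if $(u',v,\ell')\in E$. This map is injective, and $|\E\overline{\chi(\theta(u)+\theta'(v))}f_\ell f_{\ell'}|\gg1$ on a dense subset of $E$.

By \eqref{eq:spread}, this leaves $O(1)$ possible values of $\theta(u)+\theta'(v)$ for each $\ell$. Denote the most frequent one by $-\theta''(\ell)$. After passing to a dense subset,
\[
\theta(u)+\theta'(v)+\theta''(\ell)=0\qquad\text{on }E .
\]

\emph{Step 3: single coordinates.} Treat the three blocks in turn. Prune $E$ with respect to the block, apply Lemma \ref{lem:fourier} to it, and then apply Lemma \ref{lem:add}. Because of the pruning, the block values obtained still carry a dense subset of $E$. In the end we have maps $\theta_j:I_j\to\Gamma$ such that $\theta,\theta',\theta''$ are the sums of the $\theta_j$ over their blocks. In particular $\sum_{j=1}^m\theta_j(e_j)=0$ on $E$.

\emph{Step 4: the latent variable.} Let $\A$ be the product of $\widehat\Gamma$ and the group of $m$-tuples $\zeta$ of fourth roots of unity with product $1$. For $i\in I_j$ put $\chi_i(\xi,\zeta)=\zeta_j\,\xi(\theta_j(i))$. These characters are non-trivial, they differ between classes since $m\ge3$, and they satisfy (a) on $E$.

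Let $E''\subset E$ with $|E''|\ge|E|/(2m)$, and let $j\le m$. Apply Lemma \ref{lem:fourier} to $E''$ and the block containing class $j$. Fix the other coordinates of that block suitably and absorb them into $g$. This gives a spread character $\chi$ and $|g|\le1$ with $|\E gf_i\overline{\chi(\theta_j(i))}|\gg1$ for $\gg n$ indices $i\in I_j$ occurring in $E''$.

Choose $\zeta$ at random such that $\overline{\zeta_j}$ has conditional mean $g/2$. Then $T'=(\chi,\zeta)$ satisfies $\Prob(T'=t)\ll1/|\A|$ for all $t$, and $|\E f_i\overline{\chi_i(T')}|\gg1$ for these indices. We call them \emph{covered}.

As long as half of the tuples of $E$ contain an uncovered index, there is a $j$ for which at least $|E|/(2m)$ tuples have an uncovered $j$-th coordinate. Taking these as $E''$ covers $\gg n$ new indices. After $r\ll1$ rounds we have variables $T_1,\dots,T_r$ which together cover all indices of half of the tuples.

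Let $w_1,\dots,w_r$ be independent and uniform on $[0,1]$. For a covered index $i$,
\[
\Prob\Big(\Big|\sum_lw_l\,\E f_i\overline{\chi_i(T_l)}\Big|<s\Big)\ll s .
\]
So we can fix the $w_l$ such that this sum has modulus $\gg1$ for all indices of a quarter of the tuples.

Choose $\kappa\gg1$ with $\kappa\sum_l\Prob(T_l=t)\le1/|\A|$ for all $t$. Let $T=T_l$ with probability $\kappa w_l$, using independent randomness. Otherwise draw $T$ independently, from the law which makes it uniform overall. Since $\E f_i=0$, this last case does not contribute to the covariances. Thus (b) holds on a quarter of $E$.

By the orthogonality of the $f_i$, a given character satisfies (b) for only $O(1)$ indices. Keep one of them at random for each character. The indices of a tuple have different characters, so a dense set $\cE'$ of tuples survives. On it the characters are distinct. \qed

\end{document}
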